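\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}

\newcommand{\pg}{\mathrm{girth_*}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{High-Girth Matrices from a Counting Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix is high-girth if a random set of its columns stays linearly independent until its size is nearly the rank. Abbe and Wigderson construct such matrices, over every field and at every relative rank, by selecting rows of the Sierpinski matrix. Their analysis rests on the Ar{\i}kan--Telatar theorem on the rate of polarization. This paper gives a self-contained proof in which that theorem is replaced by one induction on a counting recurrence. The proof needs no martingale convergence, law of large numbers or bootstrapping, and it gives explicit bounds at every length. We also show that the original cutoff for selecting rows has to be moved for the theorem to hold.
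\end{abstract}

\section{Introduction}
Consider a matrix with $n$ columns and rank about $sn$. At most about $sn$ of its columns can be linearly independent. Can a \emph{random} set of almost that many columns be independent with high probability? Abbe and Wigderson \cite{AW} call such matrices \emph{high-girth}. Over a finite field, they are the parity-check matrices of codes that achieve capacity on the erasure channel. The main theorem of \cite{AW} builds them deterministically and efficiently for every $s$, with one $0/1$ matrix serving all fields.

The construction scores each row of a fixed invertible matrix by a number in $[0,1]$, its conditional rank. The linear algebra involved is short. The difficulty is to show that all but $o(n)$ of the scores lie within $2^{-n^{0.49}}$ of $0$ or $1$, so that a union bound over the rows succeeds. For this, \cite{AW} quotes the theorem of Ar{\i}kan and Telatar \cite{AT} on the speed of Ar{\i}kan's polarization process \cite{Arikan}.

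How hard is that step? The proofs known to us have two stages. They first bring most scores near $0$ or $1$, and then show that such scores approach the endpoint quickly. In \cite{AT}, the first stage uses martingale convergence and the decay of the mean of $\sqrt{x(1-x)}$, and the second is a bootstrapping argument with Chernoff bounds. The simplest proof we know is Tal's \cite{Tal}. It starts from almost sure convergence to $\{0,1\}$, which the martingale argument supplies, and then applies the strong law of large numbers along each trajectory. Guruswami and Xia \cite{GX} and Dumer \cite{Dumer} give elementary proofs, again with a rough stage followed by a fine one. The framework of \cite{BGNRS} likewise has one condition for the middle of the interval and another for its ends.

In this paper, we show that the first stage is unnecessary. Let $N_n(t)$ count the scores at distance at least $2^{-t}$ from $\{0,1\}$. When $n$ doubles, each score splits in two, and its distance $d$ is replaced by at most $d^2$ and at most $2d$. Hence
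\begin{align}
N_{2n}(t)\le N_n(t/2)+N_n(t+1). \label{rec}
\end{align}
Also $N_n(t)=0$ for $t<1$, since no distance exceeds $1/2$. These two facts suffice. We bound $N_n(t)$ by induction, using only $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$.

Three comments place this proof among earlier ones. First, the construction, the recursion for the scores and the union bound come from \cite{AW,Arikan}. The comparison with squaring and doubling is from \cite{AT}, where it is applied once the score is small. Repeated squaring is used to leave the middle of the interval in \cite{STA}, together with martingale convergence. Inductions with a test function are standard for the rough stage \cite{AT,GX,MHU}, and the $\cosh$ inequality is the usual one behind Chernoff bounds. Our contribution is to use \eqref{rec} on the whole interval, with a weight function that solves it in one step. Second, the result is quantitative: the rank is within $O(n^{1-c})$ of $sn$ for an explicit $c>0$, which the limit theorems of \cite{AT,Tal} do not provide. Finally, the main theorem of \cite{AW} needs a correction. With the cutoff printed there it is false for every $0<s<1$, as we show in the Appendix. We prove it after moving the cutoff, which adds $o(n)$ rows. Remark~\ref{compare} compares the statements.

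\section{High-Girth Matrices}
\subsection{Notation}
Throughout, $\F$ is an arbitrary field, $n$ ranges over the powers of $2$, and $\log$ has base $2$. For a matrix $A$ and a set $S$ of column indices, $A[S]$ consists of the columns in $S$. For $s\in[0,1]$, we write $A[s]$ for $A[S]$ when $S$ contains each index independently with probability $s$. A row of a matrix is a \emph{pivot} if it lies outside the span of the rows above it. The pivots form a basis of the row space.

\subsection{Probabilistic Girth}
\begin{Def}[\cite{AW}]
Let $A_n$ be a sequence of matrices over $\F$ with $n$ columns. Its \emph{probabilistic girth} $\pg(A_n)$ is the supremum of those $p\in[0,1]$ for which the columns of $A_n[p]$ are linearly independent with probability $1-o(1)$. The sequence is \emph{$s$-high-girth} if
\begin{align}
\pg(A_n)=\limsup_{n\to\infty}\rank(A_n)/n=s .
\end{align}
\end{Def}

\section{The explicit construction}
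\subsection{Sierpinski matrices}
Set $G_1=(1)$ and
\begin{align}
G_{2n}=G_n\otimes\begin{pmatrix}1&1\\0&1\end{pmatrix}. \label{kron}
\end{align}
This is an upper triangular $0/1$ matrix with unit diagonal, so it is invertible over every field.

\subsection{Conditional-rank matrices}
\begin{Def}[\cite{AW}]
For $s\in[0,1]$, row $i$ of $G_n$ has \emph{conditional rank}
\begin{align}
\rho(n,i,s)=\pp\{\text{row $i$ of $G_n[s]$ is a pivot}\}.
\end{align}
\end{Def}

These numbers obey a recursion that does not involve the field. It appears in \cite{AW}, and we prove it in Section~\ref{proofs} along with the three theorems below.

\begin{lem}\label{branch}
We have $\rho(1,1,s)=s$, and each $x=\rho(n,i,s)$ has the two \emph{children}
\begin{align}
\rho(2n,2i-1,s)=2x-x^2,\qquad \rho(2n,2i,s)=x^2 .
\end{align}
In particular, $\sum_i\rho(n,i,s)=sn$.
\end{lem}

Fix $s$, write $d(x)=\min(x,1-x)$, and let
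\begin{align}
N_n(t)=\bigl|\{i: d(\rho(n,i,s))\ge 2^{-t}\}\bigr| .
\end{align}
The next bound takes the place of the Ar{\i}kan--Telatar theorem.

\begin{thm}\label{count}
For all $n$, all $s\in[0,1]$ and all real $t,\e>0$,
\begin{align}
N_n(t)\le n^{1+4\e^2}\left(\frac{8t}{\sqrt n}\right)^{\e}.
\end{align}
\end{thm}

Now fix $\beta\in(0,1/2)$. Taking $t=n^\beta$ and $\e=(1-2\beta)/16$ gives
\begin{align}
N_n(n^\beta)\le 2n^{1-c},\qquad c=(1-2\beta)^2/64. \label{few}
\end{align}
So only a few rows have an intermediate score. Keeping them or discarding them gives two matrices.

\begin{Def}
Let $\delta=2^{-n^\beta}$ and
\begin{align}
H^+&=\{i:\rho(n,i,s)\ge\delta\},\\
H^-&=\{i:\rho(n,i,s)>1-\delta\}.
\end{align}
The \emph{conditional-rank matrices} $R_n^+$ and $R_n^-$ consist of the rows of $G_n$ indexed by $H^+$ and $H^-$, respectively.
\end{Def}

By Lemma~\ref{branch}, both index sets are the same for all fields and can be found with $O(n)$ arithmetic operations.\footnote{For fixed rational $s$ the conditional ranks have $O(n)$ bits. To make the cutoff rational as well, one may round $n^\beta$ up to an integer, and \eqref{few} still holds.}

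\begin{thm}\label{full}
For every field, every $s\in[0,1]$ and every $n$:
\begin{enumerate}
\item[(i)] The ranks of $R_n^+$ and $R_n^-$ are $|H^+|$ and $|H^-|$. Both are within $2n^{1-c}+n\delta$ of $sn$.
\item[(ii)] With probability at least $1-n\delta$, the columns of $R_n^+[s]$ are linearly independent and the rows of $R_n^-[s]$ are linearly independent.
\end{enumerate}
If $\beta>0.49$, the probability in (ii) is $1-o(2^{-n^{0.49}})$.
\end{thm}

The main theorem follows.

\begin{thm}\label{main}
For every $s\in[0,1]$ and $\beta\in(0,1/2)$, the sequence $R_n^+$ is $s$-high-girth over every field.
\end{thm}

\begin{remark}\label{compare}
The matrix defined in \cite{AW} is $R_n^-$ with $\beta=0.49$, and part (i) above contains Theorem~1 of that paper. Our statements differ from its Theorems~2 and~3 in two places.

First, \cite{AW} infers high girth from the independence of the \emph{rows} of $R_n^-[s]$, whereas girth concerns columns. In fact $R_n^-$ is not high-girth for any $0<s<1$ (Proposition~\ref{counter}). This is why Theorem~\ref{main} is stated for $R_n^+$.

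Second, \cite{AW} states the failure probability $o(2^{-n^{0.49}})$ for the rows at $\beta=0.49$, but its union bound gives only $O(n2^{-n^{0.49}})$. At that exact cutoff we too prove only the latter bound. Any $\beta\in(0.49,1/2)$ gives the stated one.
\end{remark}

\section{Applications}
Nothing in this section is used in the proofs.

\subsection{Coding for erasures}
The code $\ker R_n^+$ can recover from the erasure of a set $S$ exactly when no nonzero codeword is supported in $S$, that is, when $R_n^+[S]$ has independent columns. Suppose that symbols are erased independently with probability $s$. By Theorem~\ref{full}, the code has rate at least $1-s-2n^{-c}-\delta$ and fails with probability at most $n2^{-n^\beta}$. A block length polynomial in $1/\eta$ therefore brings the rate within $\eta$ of capacity. This recovers the polynomial gap to capacity of \cite{GX} for erasures. Longer arguments give better exponents than our $c$ \cite{MHU,WD}.

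\subsection{Coding for errors}
The same induction applies to polar codes on any binary-input symmetric channel. There a Bhattacharyya parameter $Z\in[0,1]$ has children $Z^2$ and $Z'\in[0,1]$, with $Z\sqrt{2-Z^2}\le Z'\le 2Z$ \cite{Arikan,KU}. If the score is $x=Z^2$, then one child is at distance at most $d(x)^2$ from $\{0,1\}$ and the other at most $4d(x)$. Thus \eqref{rec} holds with $t+2$ in place of $t+1$. The proof of Theorem~\ref{count}, with the weight $te^{6-6/t}$, then gives $N_n(t)\le n^{1+30\e^2}(e^6t/\sqrt n)^\e$.

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Lemma \ref{branch}]
The row of $G_1[s]$ is a pivot exactly when the only column is kept, so $\rho(1,1,s)=s$.

List the odd columns of $G_{2n}$ before the even ones. By \eqref{kron}, rows $2i-1$ and $2i$ of $G_{2n}[s]$ are then $(u_i,v_i)$ and $(0,v_i)$, where the $u_j$ and the $v_j$ are the rows of two independent copies of $G_n[s]$. The first $2i-2$ rows span $U\oplus V$, where $U$ is spanned by the $u_j$ with $j<i$ and $V$ by the $v_j$ with $j<i$.

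The events $u_i\notin U$ and $v_i\notin V$ are independent, and each has probability $x$. Row $2i-1$ is a pivot exactly when at least one of them occurs. Rows $2i-1$ and $2i$ together raise the rank by the number that occur, so row $2i$ is a pivot exactly when both occur. The two probabilities are $2x-x^2$ and $x^2$. They add up to $2x$, which gives the last claim.
\end{proof}

If the $t+1$ in \eqref{rec} were $t$, a bound proportional to $t^\e$ would grow by the factor $1+2^{-\e}\approx2^{1-\e/2}$ at each step, which is the growth we want. To absorb the shift, we modify $t$ so that the loss in one term of \eqref{rec} is matched by a gain in the other.

\begin{proof}[Proof of Theorem \ref{count}]
Let $x$ be a conditional rank and $d=d(x)$. If $x\le1/2$, its children are at distances $d^2$ and $2d-d^2$ from $0$. If $x>1/2$, they are at these two distances from $1$. So one child can be counted by $N_{2n}(t)$ only if $d^2\ge2^{-t}$, and the other only if $2d\ge2^{-t}$. This proves \eqref{rec} for all $t>0$.

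Let $\psi(t)=te^{2-2/t}$. For $t\ge1$,
\begin{align}
\frac{\psi(t/2)}{\psi(t)}&=\frac12\,e^{-2/t},\\
\frac{\psi(t+1)}{\psi(t)}&=\Bigl(1+\frac1t\Bigr)e^{\frac{2}{t(t+1)}}\le e^{2/t}.
\end{align}
Put $a=2/t+\frac12\ln2$. Then $0<a<2.35$, so $a^2/2<4\ln2$, and
\begin{align}
\frac{\psi(t/2)^\e+\psi(t+1)^\e}{\psi(t)^\e}
&\le 2^{1-\e/2}\cosh(\e a)\notag\\
&\le 2^{1-\e/2+4\e^2}=:b. \label{step}
\end{align}

We show by induction on $\log n$ that
\begin{align}
N_n(t)\le b^{\log n}\,\psi(t)^\e\qquad\text{for all }t>0. \label{ind}
\end{align}
For $t<1$ the left side is $0$, because $d\le1/2$. For $t\ge1$, the case $n=1$ holds because $\psi(t)\ge1$, and \eqref{rec} and \eqref{step} take us from $n$ to $2n$. Since $b^{\log n}=n^{1-\e/2+4\e^2}$ and $\psi(t)<8t$, the theorem follows from \eqref{ind}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{full}]
The rows of $G_n$ are independent, so the ranks are $|H^+|$ and $|H^-|$. Since $\delta\le1/2$, we have $H^-\subseteq H^+$ and $|H^+|-|H^-|=N_n(n^\beta)$. Moreover,
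\begin{align}
|H^-|-n\delta\le\sum_i\rho(n,i,s)=sn\le|H^+|+n\delta .
\end{align}
Together with \eqref{few}, this gives (i).

Let $P$ be the set of indices of the pivots of $G_n[s]$. An index in $H^-$ lies outside $P$ with probability less than $\delta$. An index outside $H^+$ lies in $P$ with probability less than $\delta$. Hence, with probability at least $1-n\delta$,
\begin{align}
H^-\subseteq P\subseteq H^+ .
\end{align}
The first inclusion makes the rows of $R_n^-[s]$ independent. The second gives $R_n^+[s]$ the same row space as $G_n[s]$, and so the same kernel. That kernel is zero, because $G_n$ is invertible. This proves (ii). Finally, $n2^{-n^\beta}=o(2^{-n^{0.49}})$ when $\beta>0.49$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem~\ref{full} gives $\rank(R_n^+)/n\to s$ and $\pg(R_n^+)\ge s$. Conversely, suppose that $R_n^+[p]$ has independent columns with probability $1-o(1)$. Then its expected number of columns satisfies $pn\le\rank(R_n^+)+o(n)$, so $p\le s$.
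\end{proof}

\section{Appendix}
\subsection{Why the cutoff must move}
The following is not needed for Theorem~\ref{main}. It justifies the correction described in Remark~\ref{compare}.

\begin{prop}\label{counter}
Let $0<s<1$, $0<\beta<1/2$ and $q=s^{1/(1-\beta)}$. Over every field, $\pg(R_n^-)\le q<s$. Since $\rank(R_n^-)/n\to s$, the sequence $R_n^-$ is not high-girth.
\end{prop}

\begin{proof}
Let $w$ be a power of $2$, and let $n$ be the power of $2$ with $q^{-w}/2<n\le q^{-w}$. Then $ns^w\le n^\beta$. Take $w$ large enough that $2\le w\le n$ and $s^w\le1/2$.

By Lemma~\ref{branch}, the last $n/w$ conditional ranks of $G_n$ are the descendants, after $\log(n/w)$ generations, of $\rho(w,w,s)=s^w$. Both children $y$ of a value $x$ satisfy $1-y\ge(1-x)^2$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, each of these conditional ranks $\rho$ has
\begin{align}
1-\rho\ge(1-s^w)^{n/w}\ge2^{-2ns^w/w}\ge2^{-n^\beta}.
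\end{align}
So $R_n^-$ omits the last $n/w$ rows of $G_n$.

Write $\mathbf e_j$ for the standard basis vectors and let $z=G_w^{-1}\mathbf e_w$. As $G_n=G_w\otimes G_{n/w}$, for $1\le j\le n/w$ the vector
\begin{align}
G_n(z\otimes\mathbf e_j)=\mathbf e_w\otimes G_{n/w}\mathbf e_j
\end{align}
vanishes outside its last $n/w$ coordinates. Thus the $n/w$ nonzero vectors $z\otimes\mathbf e_j$ lie in $\ker R_n^-$. Their supports are disjoint and have size at most $w$.

The columns of $R_n^-[p]$ can be independent only if none of these supports is sampled in full. This has probability at most
\begin{align}
(1-p^w)^{n/w}\le\exp\Bigl(-\frac{(p/q)^w}{2w}\Bigr),
\end{align}
which tends to $0$ as $w\to\infty$ for every $p>q$. Hence $\pg(R_n^-)\le q$.
\end{proof}

\end{document}
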